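\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\W}{\mathbf W}
\newcommand{\B}{\mathbf B}
\newcommand{\Z}{\mathbf Z}
\newcommand{\PP}{\mathbf P}
\newcommand{\cH}{\mathcal H}
\newcommand{\imag}{\mathbf i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A short proof of the convergence of the empirical spectral distribution of large wavelet random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of a theorem of Abry, Didier, Orejola and Wendt. The measurements are a linear mixture of $p$ independent fractional Brownian motions with i.i.d.\ random Hurst exponents, and the singular values of the mixing matrix are subpolynomial in the scale, as are their reciprocals. The theorem says that, as dimension and scale grow, the rescaled logarithmic empirical spectral distribution of the wavelet random matrix converges weakly, in probability, to the law of $2\cH+1$, where $\cH$ is a typical exponent. Our proof bounds one trace and one determinant. It treats continuous and discrete time together and uses no limit theorem from random matrix theory. For compactly supported orthonormal wavelets with mild Fourier decay, it covers every dimension $p\le N$, where $N$ is the number of wavelet coefficients. The original theorem requires $p=o(\sqrt N)$.
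\end{abstract}

\section{Introduction}

Let $Y$ be a $p$-variate stochastic process observed over $n$ units of time, and let $D(s,k)\in\bbR^p$ be its \textit{wavelet transform} at scale $s$ and shift $k$. Given a fixed octave $j\ge0$ and a dyadic scaling factor $a=a(n)$, the associated \textit{wavelet random matrix} is
\begin{equation}\label{e:W}
\W_n=\frac1N\sum_{k=1}^N D(s,k)D(s,k)^*,\qquad s=a2^j,\qquad N=\frac ns .
\end{equation}
We consider measurements
\begin{equation}\label{e:Y}
Y(t)=\PP(n)X(t),
\end{equation}
where $\PP(n)$ is an invertible random matrix and the coordinates of $X$ are independent fractional Brownian motions (fBms) with i.i.d.\ random Hurst exponents.

The eigenvalues of \eqref{e:W} grow like powers of the scale, and so they reveal scaling laws that the mixing in \eqref{e:Y} hides. Abry and Didier (2018) developed this idea in fixed dimension. Abry, Boniece, Didier and Wendt (2024) studied a fixed number of scaling laws in high-dimensional noise. The case of $p\to\infty$ scaling laws is due to Abry, Didier, Orejola and Wendt (2024), hereinafter ADOW. Their Theorems 3.1 (continuous time) and 3.2 (discrete time) state that
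\begin{equation}\label{e:limit}
F_{\W_n}:=\frac1p\sum_{\ell=1}^p\delta_{\log\lambda_\ell(\W_n)/\log a}
\end{equation}
converges weakly, in probability, to the law of $2\cH+1$, where $\cH$ is distributed as the Hurst exponents. Among other things, they assume that $\cH$ takes finitely many values and that $p=o(\sqrt N)$. The result underlies the estimation algorithm of Abry, Didier, Orejola and Wendt (2025). We know of no other proof of it.

ADOW factor out the scaling, which leaves a normalized Gram matrix $\B$, and then bound the extreme eigenvalues of $\B$. This is where the length of their proof lies. They group the coordinates by Hurst exponent, obtain a sum of deformed Wishart matrices, and argue by induction on the number of groups. The induction relies on Haar distributed eigenvectors, on a theorem of Jiang about corners of random orthogonal matrices, and on a theorem of Chen and Pan about extreme eigenvalues of sample covariance matrices. A separate approximation argument then handles discrete time.

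We keep their factorization and their comparison of the log-eigenvalues with the ordered Hurst exponents. Our starting point is that weak convergence needs this comparison only \textit{on average}, so the extreme eigenvalues can be ignored. The total error in the log-eigenvalues is at most
\[
2\tr\B-\log\det\B ,
\]
and this quantity has expectation $O(p)$. For the trace, it is enough that the normalized wavelet coefficients have bounded variances. For the determinant, a product of squared distances, it is enough that their covariance matrices are bounded below. Division by $p\log a$ then gives the theorem. The same argument works for all $p\le N$, for any Hurst law with compact support in $(0,1)$, and for wavelets with a single vanishing moment (Theorem \ref{t:main}).

The tools are classical. Lemma \ref{l:matrix} is a weak form of the multiplicative Lidskii inequality, and its proof is modeled on the monotonicity argument of Li and Mathias (1999). A closely related bound, in terms of the S-divergence, is Corollary 3.8 in Sra (2011). Lemma \ref{l:gauss} uses the familiar row-by-row expansion of a random determinant (e.g., Goodman (1963), Tao and Vu (2006)). The Fourier formula in Lemma \ref{l:wavelet} goes back to Flandrin (1992), and ADOW also use it, with a frequency cutoff, to get a lower bound in continuous time. Moulines, Roueff and Taqqu (2007) compare discrete- and continuous-time wavelet spectra asymptotically. Here a one-sided comparison suffices, and it holds at every dyadic scale $s\ge2$.

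Section \ref{s:prelim} fixes the setting, Section \ref{s:main} contains the theorem and its proof, and Section \ref{s:conclusion} discusses its scope. The three lemmas are proved in the Appendix.

\section{Preliminaries and assumptions}\label{s:prelim}

\subsection{Notation}

A star denotes transposition and $|v|$ is the Euclidean norm. Eigenvalues $\lambda_\ell$, singular values $\sigma_\ell$ and order statistics $x_{(\ell)}$ are listed in increasing order. For symmetric matrices, $\mathbf A\preceq\mathbf A'$ means that $\mathbf A'-\mathbf A$ is positive semidefinite. By the min-max theorem,
\begin{equation}\label{e:mono}
\mathbf A\preceq\mathbf A'\quad\Longrightarrow\quad\lambda_\ell(\mathbf A)\le\lambda_\ell(\mathbf A')\ \text{ for every }\ell .
\end{equation}
We write $\widehat f(x)=\int e^{-\imag xt}f(t)\,dt$, and likewise for measures. A standard fBm $B_H$, $0<H<1$, is a continuous centered Gaussian process on $\bbR$ with $B_H(0)=0$ and $\bbE(B_H(t)-B_H(t'))^2=|t-t'|^{2H}$.

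\subsection{Measurements}

The measurements are given by \eqref{e:Y}, with $p=p(n)$, under the following conditions.

\medskip
\noindent\textsc{Assumption $(A1)$}: The exponents $\cH_1,\dots,\cH_p$ are i.i.d.\ copies of a random variable $\cH$ whose law $\Pi$ does not depend on $n$ and is supported in a compact subset of $(0,1)$. Given the exponents, the coordinates $X_1,\dots,X_p$ are independent standard fBms with these exponents.

\medskip
\noindent\textsc{Assumption $(A2)$}: The $p\times p$ random matrix $\PP=\PP(n)$ is invertible, and
\[
\eta_n:=\frac{2\max\{|\log\sigma_1(\PP)|,\,|\log\sigma_p(\PP)|\}}{\log a}\stackrel{\bbP}\longrightarrow0 .
\]

\noindent\textsc{Assumption $(A3)$}: The factor $a\ge2$ is a power of two, $N=n/(a2^j)$ is an integer, $p\le N$, and $a,p\to\infty$ as $n\to\infty$.

\subsection{Wavelet multiresolution analysis}

\noindent\textsc{Assumption $(W)$}: The real functions $\phi$ and $\psi$ are the scaling function and the wavelet of an orthonormal multiresolution analysis. They are supported in $[-T,T]$ for an integer $T\ge1$. Moreover, $\int\phi=1$, $\int\psi=0$, and
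\begin{equation}\label{e:decay}
|\widehat\psi(x)|\le A(1+|x|)^{-\alpha},\quad x\in\bbR,\qquad\text{for some }A<\infty,\ \alpha>1/2 .
\end{equation}
We use two defining properties of such an analysis (Mallat (1999), chapter 7). The integer shifts of $\phi$ are orthonormal, and so are those of $\psi$. For $s=2,4,8,\dots$, the function $\psi(\cdot/s)$ lies in the closed span of the integer shifts of $\phi$.

\subsection{Wavelet random matrices}

The matrix $\W_n$ is defined by \eqref{e:W}, where
\begin{align}
D(s,k)&=s^{-1/2}\int_\bbR\psi(t/s-k)\,Y(t)\,dt &&\text{in continuous time},\label{e:cont}\\
D(s,k)&=\sum_{\ell\in\bbZ}h_{sk-\ell}\,Y(\ell),\quad h_\ell=s^{-1/2}\int_\bbR\phi(t+\ell)\psi(t/s)\,dt &&\text{in discrete time}.\label{e:disc}
\end{align}
As in ADOW (Section A.2), the coefficients \eqref{e:disc} are taken to be free of border effects. Remark \ref{r:border} covers zero padding.

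The hypotheses of ADOW imply ours. In addition to $(A1$--$A3)$ and $(W)$, they require that $\Pi$ have finite support, that $\PP$ be independent of $X$, that $\psi$ have two vanishing moments with $\alpha>1$, and that
\begin{equation}\label{e:ADOW}
p<N,\qquad p=o(\sqrt{n/a}),\qquad a/n+n/a^{1+2\varpi}\to0,\qquad\text{where }\varpi=\min\supp\Pi .
\end{equation}

\section{Main result}\label{s:main}

The following statement contains Theorems 3.1 and 3.2 of ADOW.

\begin{theorem}\label{t:main}
Assume $(A1$--$A3)$ and $(W)$, in either continuous or discrete time. Then $\W_n$ is a.s.\ positive definite and, for every bounded continuous $g:\bbR\to\bbR$,
\begin{equation}\label{e:main}
\int_\bbR g\,dF_{\W_n}\stackrel{\bbP}\longrightarrow\bbE\,g(2\cH+1),\qquad n\to\infty .
\end{equation}
\end{theorem}

\begin{proof}
Let $d_i(s,k)$ be the wavelet coefficients of $X_i$. Define the $p\times N$ matrix $\Z$ and the $p\times p$ matrices $\B$, $\Lambda$, $\W_X$ by
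\[
\Z_{ik}=a^{-\cH_i-1/2}d_i(s,k),\qquad \B=\frac1N\Z\Z^*,\qquad \Lambda=\diag\big(a^{2\cH_i+1}\big),\qquad \W_X=\Lambda^{1/2}\B\Lambda^{1/2}.
\]
The wavelet transform is linear, so $\W_n=\PP\W_X\PP^*$.

Condition on the exponents. The rows of $\Z$ are then independent centered Gaussian vectors. By Lemma \ref{l:wavelet} and $(A1)$, their covariance matrices are $\succeq mI$ and have diagonal entries at most $M$, where $m,M>0$ depend only on $\phi$, $\psi$, $j$ and $\Pi$. (Normalizing by $a$ rather than by $s=a2^j$ multiplies each covariance matrix by a number in $[1,8^j]$.) By Lemma \ref{l:gauss}, $\B$ is a.s.\ positive definite, and hence so is $\W_n$. Since $\lambda_\ell(\Lambda)=a^{2\cH_{(\ell)}+1}$, Lemmas \ref{l:matrix} and \ref{l:gauss} give
\begin{equation}\label{e:key}
\bbE\sum_{\ell=1}^p\big|\log\lambda_\ell(\W_X)-(2\cH_{(\ell)}+1)\log a\big|\ \le\ \bbE\,[\,2\tr\B-\log\det\B\,]\ \le\ Cp .
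\end{equation}
Here $C$ depends only on $m$ and $M$, so \eqref{e:key} also holds unconditionally.

Next, $\W_n$ has the same eigenvalues as $\W_X^{1/2}\PP^*\PP\W_X^{1/2}$, which lies between $\sigma_1(\PP)^2\W_X$ and $\sigma_p(\PP)^2\W_X$ in the order $\preceq$. By \eqref{e:mono},
\begin{equation}\label{e:P}
|\log\lambda_\ell(\W_n)-\log\lambda_\ell(\W_X)|\le\eta_n\log a,\qquad \ell=1,\dots,p .
\end{equation}
Combining \eqref{e:key}, \eqref{e:P} and Markov's inequality, we obtain
\begin{equation}\label{e:Delta}
\Delta_n:=\frac1p\sum_{\ell=1}^p\Big|\frac{\log\lambda_\ell(\W_n)}{\log a}-(2\cH_{(\ell)}+1)\Big|\ \le\ \eta_n+O_\bbP\Big(\frac1{\log a}\Big)\stackrel{\bbP}\longrightarrow0 .
\end{equation}

Finally, fix $g$ and $\varepsilon>0$. Since $g$ is bounded, and uniformly continuous on $[0,4]$, there is $K$ such that $|g(x)-g(y)|\le\varepsilon+K|x-y|$ for all $x\in\bbR$ and $y\in[1,3]$. Therefore
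\[
\Big|\int_\bbR g\,dF_{\W_n}-\frac1p\sum_{i=1}^pg(2\cH_i+1)\Big|\le\varepsilon+K\Delta_n .
\]
The average on the left has mean $\bbE\,g(2\cH+1)$ and variance at most $\|g\|_\infty^2/p\to0$. As $\varepsilon$ is arbitrary, \eqref{e:main} follows.
\end{proof}

The two remarks below are complements and play no part in the proof.

\begin{remark}\label{r:border}
Suppose that in \eqref{e:disc} we set $Y(\ell)=0$ for $\ell\notin\{1,\dots,n\}$. Suppose also that $p\le N-4T$, which holds for large $n$ under \eqref{e:ADOW}. Since $h_\ell=0$ for $|\ell|>2Ts$, the coefficients with $2T<k\le N-2T$ are unchanged. By Lemmas \ref{l:gauss} and \ref{l:wavelet}, these alone make the new matrix a.s.\ positive definite. It differs from $\W_n$ by a matrix of rank at most $8T$. By interlacing, the distribution function of \eqref{e:limit} changes by at most $8T/p$ at every point, so \eqref{e:main} still holds.
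\end{remark}

\begin{remark}\label{r:Borel}
The theorem extends to any Borel probability law $\Pi$ on $(0,1)$. Positive definiteness follows as before, with $m$ depending on the exponents. Fix $0<\delta<1/2$. Given the exponents, \eqref{e:key} applies, with a constant $C_\delta$, to the principal submatrix of $\W_X$ indexed by $\{i:\delta\le\cH_i\le1-\delta\}$. Let $g:\bbR\to[0,1]$ be nondecreasing and Lipschitz. By Cauchy's interlacing theorem, deleting one row and the matching column changes $\sum_\ell g(\log\lambda_\ell/\log a)$ by at most $1$. Hence
\[
\bbE\Big|\frac1p\sum_{\ell=1}^pg\Big(\frac{\log\lambda_\ell(\W_X)}{\log a}\Big)-\frac1p\sum_{i=1}^pg(2\cH_i+1)\Big|\le\frac{C_\delta\,\mathrm{Lip}(g)}{\log a}+2\,\bbP\big(\cH\notin[\delta,1-\delta]\big).
\]
Let $n\to\infty$ and then $\delta\to0$. With \eqref{e:P} and the law of large numbers, this gives \eqref{e:main} for such $g$. These functions determine weak convergence.
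\end{remark}

\section{Conclusion, discussion and open problems}\label{s:conclusion}

The limit \eqref{e:main} follows from an upper bound on the variances of the wavelet coefficients and a lower bound on their covariance matrices. No decay of correlations is needed.

This answers several questions raised in Section 4 of ADOW. Theorem \ref{t:main} covers the regime $pa/n\to0$, and also the regime $pa/n\to c>0$ as long as $p\le N$. That restriction is necessary, since $\W_n$ is singular for $p>N$. One vanishing moment suffices. In particular, the Haar wavelet is allowed, as it satisfies \eqref{e:decay} with $\alpha=1$. General Hurst laws are covered by Remark \ref{r:Borel}.

Our estimate \eqref{e:Delta} is an average over $\ell$. Under their stronger hypotheses, the proof of ADOW also shows that the largest term in \eqref{e:Delta} tends to zero in probability. That fact is not part of their theorems, and we do not reprove it. We also leave open their questions about dependent and non-Gaussian latent processes.

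\appendix
\section{Auxiliary results}

The first lemma is deterministic.

\begin{lemma}\label{l:matrix}
For symmetric positive definite $p\times p$ matrices $\Lambda$ and $\B$,
\[
\sum_{\ell=1}^p\big|\log\lambda_\ell(\Lambda^{1/2}\B\Lambda^{1/2})-\log\lambda_\ell(\Lambda)\big|\le2\tr\B-\log\det\B .
\]
\end{lemma}

\begin{proof}
The matrix $\mathbf S=\Lambda^{1/2}(I+\B)\Lambda^{1/2}$ dominates both $\Lambda^{1/2}\B\Lambda^{1/2}$ and $\Lambda$. Also, $|x-y|\le2z-x-y$ whenever $z\ge\max\{x,y\}$. By \eqref{e:mono}, the sum is therefore at most
\[
2\log\det\mathbf S-\log\det(\Lambda\B)-\log\det\Lambda=2\log\det(I+\B)-\log\det\B .
\]
Since $\log(1+x)\le x$, we have $\log\det(I+\B)\le\tr\B$.
\end{proof}

The second lemma bounds the right-hand side in expectation. Let $G_1,G_2,\dots$ be i.i.d.\ standard normal variables and put $\kappa=\bbE\log G_1^2$, which is finite.

\begin{lemma}\label{l:gauss}
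Let $p\le N$. Let $\Z$ be a $p\times N$ matrix whose rows $z_1,\dots,z_p$ are independent centered Gaussian vectors. Suppose their covariance matrices satisfy $\Sigma_i\succeq mI$, $m>0$, and have diagonal entries at most $M$. Then $\B=\Z\Z^*/N$ is a.s.\ positive definite, and
\[
\bbE\,[\,2\tr\B-\log\det\B\,]\le(2M+1-\kappa-\log m)\,p .
\]
\end{lemma}

\begin{proof}
Clearly $\bbE\tr\B\le Mp$. By Gram--Schmidt, $\det\B=\prod_{i=1}^p(\rho_i^2/N)$, where $\rho_i\le|z_i|$ is the distance from $z_i$ to the span of $z_1,\dots,z_{i-1}$.

Condition on $z_1,\dots,z_{i-1}$ and put $r=N-i+1$. Choose an $r\times N$ matrix $Q$ whose rows are orthonormal and orthogonal to these vectors. Then $\rho_i\ge|Qz_i|$, and $Qz_i$ is centered Gaussian with covariance $Q\Sigma_iQ^*\succeq mI$. So, for some $\theta_1,\dots,\theta_r\ge m$,
\[
|Qz_i|^2\stackrel d=\sum_{k=1}^r\theta_kG_k^2\ \ge\ mr\Big(\prod_{k=1}^rG_k^2\Big)^{1/r}
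\]
by the arithmetic--geometric mean inequality. Hence $\rho_i>0$ a.s.\ and $\bbE\log\rho_i^2\ge\log(mr)+\kappa$. Since $r/N\ge(p-i+1)/p$ and $p!\ge(p/e)^p$, summing over $i$ gives
\[
\bbE\log\det\B\ge p(\log m+\kappa)+\log\frac{p!}{p^p}\ge p(\log m+\kappa-1).\qedhere
\]
\end{proof}

The last lemma verifies these hypotheses for wavelet coefficients. It uses the spectral form of the fBm covariance,
\begin{equation}\label{e:spectral}
\bbE B_H(t)B_H(t')=c_H\int_\bbR\frac{(e^{-\imag tx}-1)(e^{\imag t'x}-1)}{|x|^{1+2H}}\,dx,\qquad \frac1{c_H}=\int_\bbR\frac{|e^{\imag x}-1|^2}{|x|^{1+2H}}\,dx .
\end{equation}
This follows from $c_H\int|e^{\imag tx}-1|^2|x|^{-1-2H}dx=|t|^{2H}$ by polarization. The constant $c_H$ is positive and continuous in $H\in(0,1)$, and so it is bounded below on compact subsets.

\begin{lemma}\label{l:wavelet}
Assume $(W)$, and let $0<H<1$ and $s\in\{2,4,8,\dots\}$. Let $d(s,k)$ be the coefficients \eqref{e:cont} or \eqref{e:disc} of $B_H$, and put $\xi_k=s^{-H-1/2}d(s,k)$. Then $(\xi_k)_{k\in\bbZ}$ is centered Gaussian and, for every finitely supported real sequence $v$,
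\[
\bbE\,\xi_k^2\le20T^3,\qquad \bbE\Big(\sum_kv_k\xi_k\Big)^2\ge m_0\,c_H\,|v|^2 ,
\]
where $m_0>0$ depends only on $\phi$ and $\psi$.
\end{lemma}

\begin{proof}
In both cases $\xi_k=s^{-H}\int B_H(s(k+u))\,\mu(du)$, where $\mu$ is the signed measure
\[
\mu(du)=\psi(u)\,du\quad\text{(continuous time)},\qquad \mu=s^{-1/2}\sum_\ell h_{-\ell}\,\delta_{\ell/s}\quad\text{(discrete time)}.
\]
We claim that
\begin{equation}\label{e:mu}
\supp\mu\subseteq[-2T,2T],\qquad |\mu|(\bbR)\le\sqrt{5T},\qquad \mu(\bbR)=0,\qquad |\widehat\psi|\le\|\phi\|_1\,|\widehat\mu| .
\end{equation}
In continuous time this is immediate, since $\|\psi\|_1\le\sqrt{2T}$ and $\|\phi\|_1\ge1$. In discrete time, $(W)$ and the definition of $h_\ell$ give the orthonormal expansion
\[
s^{-1/2}\psi(t/s)=\sum_\ell h_{-\ell}\,\phi(t-\ell),\qquad\sum_\ell h_\ell^2=1 .
\]
By the support condition, $h_\ell=0$ for $|\ell|>2Ts$, so at most $5Ts$ terms are nonzero. With the Cauchy--Schwarz inequality, this gives the first two claims. Taking Fourier transforms in the expansion yields $\widehat\psi(x)=\widehat\mu(x)\,\widehat\phi(x/s)$. This gives the last two claims, because $\widehat\psi(0)=0$, $\widehat\phi(0)=1$ and $|\widehat\phi|\le\|\phi\|_1$.

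Since $s^{-H}B_H(s\,\cdot)$ is again a standard fBm, we may assume that
\[
\xi_k=\int B_H(k+u)\,\mu(du)=\int\big(B_H(k+u)-B_H(k)\big)\,\mu(du).
\]
This sequence is centered Gaussian. By Minkowski's inequality and \eqref{e:mu},
\[
(\bbE\,\xi_k^2)^{1/2}\le\int|u|^H\,|\mu|(du)\le2T\sqrt{5T}.
\]

For the lower bound, let $V(x)=\sum_kv_ke^{-\imag kx}$. By \eqref{e:spectral}, Fubini's theorem and \eqref{e:mu}, for any $R\ge1$,
\begin{equation}\label{e:lower}
\bbE\Big(\sum_kv_k\xi_k\Big)^2=c_H\int_\bbR\frac{|V\widehat\mu|^2}{|x|^{1+2H}}\,dx\ \ge\ \frac{c_H}{\|\phi\|_1^2R^3}\int_{|x|\le R}|V\widehat\psi|^2\,dx .
\end{equation}
The shifts of $\psi$ are orthonormal, so $\int_\bbR|V\widehat\psi|^2=2\pi|v|^2$ by Plancherel's theorem. The integral of $|V|^2$ over any period is also $2\pi|v|^2$. Thus, for $R=2\pi L$ with $L$ a positive integer, \eqref{e:decay} gives
\[
\int_{|x|>R}|V\widehat\psi|^2\,dx\le4\pi A^2|v|^2\sum_{q\ge L}(1+2\pi q)^{-2\alpha}.
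\]
Since $\alpha>1/2$, we can fix $L$, depending only on $A$ and $\alpha$, so that the right-hand side is at most $\pi|v|^2$. The last integral in \eqref{e:lower} is then at least $\pi|v|^2$, and we may take $m_0=\pi\|\phi\|_1^{-2}R^{-3}$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abry, P., Boniece, B.~C., Didier, G. and Wendt, H. (2024), `On high-dimensional wavelet eigenanalysis', \textit{Annals of Applied Probability} \textbf{34}(6), 5287--5350.

Abry, P. and Didier, G. (2018), `Wavelet estimation for operator fractional Brownian motion', \textit{Bernoulli} \textbf{24}(2), 895--928.

Abry, P., Didier, G., Orejola, O. and Wendt, H. (2024), `On the empirical spectral distribution of large wavelet random matrices based on mixed-Gaussian fractional measurements in moderately high dimensions', arXiv:2401.02815, version of January 2024.

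Abry, P., Didier, G., Orejola, O. and Wendt, H. (2025), `A spectral clustering-type algorithm for the consistent estimation of the Hurst distribution in moderately high dimensions', arXiv:2501.18115.

Flandrin, P. (1992), `Wavelet analysis and synthesis of fractional Brownian motion', \textit{IEEE Transactions on Information Theory} \textbf{38}(2), 910--917.

Goodman, N.~R. (1963), `The distribution of the determinant of a complex Wishart distributed matrix', \textit{Annals of Mathematical Statistics} \textbf{34}(1), 178--180.

Li, C.-K. and Mathias, R. (1999), `The Lidskii--Mirsky--Wielandt theorem -- additive and multiplicative versions', \textit{Numerische Mathematik} \textbf{81}, 377--413.

Mallat, S. (1999), \textit{A Wavelet Tour of Signal Processing}, 2nd edn, Academic Press.

Moulines, E., Roueff, F. and Taqqu, M.~S. (2007), `On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter', \textit{Journal of Time Series Analysis} \textbf{28}(2), 155--187.

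Sra, S. (2011), `Positive definite matrices and the S-divergence', arXiv:1110.1773.

Tao, T. and Vu, V. (2006), `On random $\pm1$ matrices: singularity and determinant', \textit{Random Structures \& Algorithms} \textbf{28}(1), 1--23.

\endgroup

\end{document}
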